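# Fair Post-Processing Under Any Bounded Loss: Sample Complexity via Fractional Covers of the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that is post-processed for demographic parity (DP) on a finite sample is only approximately fair on the population. We ask how many samples any method needs when the output is a general decision, such as a class, a probability forecast or a vector of tags. We consider randomized, attribute-aware post-processing of calibrated scores for $m$ groups, under any $[0,1]$-valued loss on finite label and decision sets.

The answer is governed by one parameter of the loss: the fractional number $\tau(\epsilon)$ of decisions needed to serve every score with regret at most $\epsilon$. For excess risk $\epsilon$ and total variation DP gap $\alpha\le\epsilon/200$, the sample complexity per group is at most $C(\tau(\epsilon/2)+\ln m)/\alpha^2$. It is at least $c\,\tau(8\epsilon)/\alpha^2$ whenever $\tau(8\epsilon)\ge2$. The constants are universal. For two groups, we also find the exact asymptotic constant of the minimax gap for each loss.

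It follows that joint parity on $T$ binary tags needs exponentially many samples, with an exponent that we determine as the gap vanishes. It also follows that, up to changes in accuracy, the sample complexity of parity is exponential in that of pure differential privacy. In contrast, parity against a VC class of audits is attainable at the VC rate under every such loss.

## 1 Introduction

Demographic parity (DP) asks that the output of a decision system have the same distribution on every demographic group (Calders et al., 2009). For $k$-class classification, Xian, Yin and Zhao (2022) identified the best classifier with this property: it transports the class probabilities of each group to a Wasserstein-barycenter on the vertices of the simplex. They also estimated the transports from $n$ samples per group. For continuous scores and fixed confidence, their bound on the DP gap is $O(k/\sqrt n+k^2/n)$.

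Their work describes the accuracy that parity costs. It leaves open the amount of data that parity costs. The question becomes pressing when a system outputs a forecast, a ranking or a set of tags. One can treat each possible output as a class, but the number of classes is then enormous. An upper bound for one algorithm does not tell us whether the resulting blow-up comes from the analysis, the algorithm or the constraint.

We study the question for every bounded loss on finite label and decision sets. As in Xian et al. (2022), post-processors may randomize and may use the group, and risk is measured for calibrated scores. Our results are as follows.

1. For excess risk $\epsilon$ and gap $\alpha\lesssim\epsilon$, the sample complexity is $\tau/\alpha^2$, where $\tau$ is a fractional covering number of the simplex (Theorem 1). The bounds match up to universal constants in the sample size and in $\epsilon$, and an additive $\ln m$ in the numerator. The lower bound needs $\tau\ge2$.
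2. For two groups, a fixed loss and fixed $\epsilon>0$, the minimax gap is $(V(\epsilon)+o(1))/\sqrt{\pi n}$, where $V$ has an explicit variational formula (Theorem 4).
3. The upper bound in Theorem 1 comes from solving a barycenter program on a random part of the sample together with the test point (Section 4). The same procedure attains parity against any VC class of audits at the VC rate, whatever the loss (Theorem 7).
4. We evaluate the bounds for three standard tasks (Table 1), and relate the sample complexity of parity to that of differential privacy (Section 5).

**Table 1:** Samples per group for two groups and $\alpha\le\epsilon/200$ (Corollary 8). $H$ is the binary entropy in bits.

| Decision and loss | Regime | Sample complexity |
|---|---|---|
| One of $k\ge2$ classes, 0–1 loss | $\epsilon<1/8$ | $\Theta(k/\alpha^2)$ |
| Forecast on a fine grid, Brier loss | small $\epsilon$, $k\ge\epsilon^{-2}$ | $k^{\Theta(1/\epsilon)}/\alpha^2$ |
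| $T$ binary tags, Hamming loss | fixed $\epsilon<1/2$, $\alpha\to0$ subexponentially in $T$ | $2^{(1-H(\epsilon)+o(1))T}$ |

### 1.1 Related Work

Finite-sample upper bounds for multiclass post-processing are given by Denis et al. (2021), Xian et al. (2022, 2023) and Zhang et al. (2026). Zeng et al. (2024) obtain minimax rates for binary classification under smoothness and margin conditions. For scalar outputs, Feng et al. (2026) treat a family of losses, and Chzhen and Schreuder (2022) attain parity on average over the training sample. We measure the gap of the post-processor that is actually deployed, so that violations from different training samples cannot cancel.

The closest lower bound we know is due to Gitiaux and Rangwala (2021). They show that finite-sample fairness certificates for a given representation are governed by its $\chi^2$-information with the input. Jovanović et al. (2023) obtain certificates by restricting the encoder to finitely many outputs. The idea that parity generalizes only for outputs carrying limited information comes from this line of work. Here the learner chooses its post-processor after seeing the data and must compete with the optimal fair one, and we find the best rate over all learners.

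The parameter $\tau$ is borrowed from privacy. Its logarithm is essentially the representation dimension of Beimel et al. (2019), and its dual form is a fractional clique number in the spirit of Alon et al. (2024). To our knowledge, its role in fairness is new.

## 2 Preliminaries

There are $m\ge2$ groups, $k$ labels, a finite set $\mathcal D$ of decisions, and a loss $\ell:\mathcal D\times[k]\to[0,1]$. A pre-trained predictor gives each individual a *score* $s$ in the probability simplex $\Delta_k$. On group $a$, the score has an unknown and arbitrary distribution $r_a$.

We assume calibration within groups, meaning that the label has law $s$ given the score $s$ and the group. A randomized decision $p\in\Delta(\mathcal D)$ then has loss and regret
$$\ell(p,s)=\sum_{d,i}p(d)\,s_i\,\ell(d,i),\qquad \operatorname{reg}(p,s)=\ell(p,s)-\min_{d}\ell(d,s).$$
Calibration serves only to interpret $\ell(p,s)$ as the true loss. The fairness guarantees do not use it. We write $\|p-q\|=\frac12\|p-q\|_1$ for total variation (TV) distance, and $c,C$ for positive universal constants.

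**Definition 1** (Risk and DP Gap). A *post-processor* $h$ consists of Borel maps $h_a:\Delta_k\to\Delta(\mathcal D)$, $a\in[m]$. Its output law on group $a$ is $p_a(h)=\int h_a\,dr_a$, and
$$\operatorname{Risk}(h)=\frac1m\sum_a\int\ell(h_a(s),s)\,dr_a(s),\qquad \operatorname{Gap}(h)=\max_{a,b}\|p_a(h)-p_b(h)\|.$$
We call $h$ *fair* if its gap is zero. The infimum of the risk over fair post-processors is $\operatorname{Risk}^*$.

Under the 0–1 loss, $m\operatorname{Risk}^*$ is the barycenter value of Xian et al. (2022), and $\operatorname{Gap}$ is their DP gap.

**Definition 2** (Sample Complexity). A *learner* receives $n$ independent scores from each $r_a$ and returns a post-processor $\hat h$, possibly using random coins. It is an *$(\epsilon,\alpha)$-learner* if, for all $r_1,\dots,r_m$,
$$\mathbb E\operatorname{Risk}(\hat h)\le\operatorname{Risk}^*+\epsilon\qquad\text{and}\qquad\mathbb E\operatorname{Gap}(\hat h)\le\alpha.$$
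The least $n$ for which such a learner exists is $n^*(\epsilon,\alpha)$.

**Repair Kernels.** For $p,q\in\Delta(\mathcal D)$, a maximal coupling gives a Markov kernel $K$ with $pK=q$ that changes a draw from $p$ with probability $\|p-q\|$. We call $K$ the *repair* from $p$ to $q$. If it is applied to a draw from another law $p'$, then
$$\|p'K-q\|\le\|p'-p\|,\qquad \mathbb P(\text{the draw changes})\le\|p-q\|+\|p'-p\|.\tag{1}$$

## 3 Fair Post-Processing as a Covering Problem

**Definitions.** For $\gamma\ge0$, let $D_\gamma(s)=\{d\in\mathcal D:\operatorname{reg}(d,s)\le\gamma\}$. We say that these decisions *serve* $s$. The *fractional covering number* $\tau(\gamma)$ of the loss is defined by
$$\frac1{\tau(\gamma)}=\max_{\mu\in\Delta(\mathcal D)}\ \min_{s\in\Delta_k}\mu(D_\gamma(s))=\min_{r}\ \max_{d\in\mathcal D}\ r\{s:d\in D_\gamma(s)\},\tag{2}$$
where $r$ ranges over finitely supported distributions on $\Delta_k$. Only finitely many sets $D_\gamma(s)$ occur, so the second equality is the minimax theorem for matrix games. The function $\tau$ is nonincreasing, and $\tau(\gamma)=1$ for $\gamma\ge1$.

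The definition involves neither groups nor fairness. Nevertheless, it controls the sample complexity.

**Theorem 1** (Sample Complexity of Fairness). *Let $\epsilon>0$ and $\alpha\in(0,1]$. The following hold for every loss and every $m\ge2$.*

*(i) If $\alpha\le\epsilon/4$, then*
$$n^*(\epsilon,\alpha)\le 15\,\frac{\tau(\epsilon-4\alpha)+\ln m}{\alpha^2}.$$

*(ii) If $\alpha\le\epsilon/200$ and $\tau(8\epsilon)\ge2$, then*
$$n^*(\epsilon,\alpha)\ge10^{-6}\,\frac{\tau(8\epsilon)}{\alpha^2}.$$

*(iii) If $\eta\in(0,1]$, $\alpha\le\eta^2/640$ and $\tau(\epsilon+\eta)\ge4/\eta$, then*
$$n^*(\epsilon,\alpha)\ge\frac{\eta^4}{320^2}\cdot\frac{\tau(\epsilon+\eta)}{\alpha^2}.$$

**Remarks.** First, $k$ and $|\mathcal D|$ enter only through $\tau$, and the score distributions need no regularity.

Second, part (iii) brings the arguments of $\tau$ in the two bounds arbitrarily close. This gives exact exponents when $\tau$ grows exponentially.

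Third, $n^*$ is monotone in both arguments, so the theorem also covers $\alpha=\epsilon$:
$$c\,\tau(1600\epsilon)/\epsilon^2\le n^*(\epsilon,\epsilon)\le C(\tau(\epsilon/2)+\ln m)/\epsilon^2\qquad\text{if }\tau(1600\epsilon)\ge2.$$
It does not determine $n^*$ when $\alpha\gg\epsilon$.

**Example.** Take $\mathcal D=[k]$, the 0–1 loss and $\gamma<1$. Every score is served by some class, and the vertex $e_i$ is served only by class $i$. Choosing $\mu$ uniform on $[k]$ and $r$ uniform on the vertices in Eq. (2) gives $\tau(\gamma)=k$.

**Proof Sketch.** Fix a maximizer $\mu$ in Eq. (2), and put
$$\mathcal M_\gamma=\{p\in\Delta(\mathcal D):p\le\tau(\gamma)\mu\}.$$
The upper bound starts from two properties of this polytope. It contains the values of a nearly optimal fair post-processor for every instance, and averages of its elements converge quickly.

**Lemma 2.** *(a) For every fair $h$, there is a fair $h'$ with values in $\mathcal M_\gamma$ and $\operatorname{Risk}(h')\le\operatorname{Risk}(h)+\gamma$.*

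*(b) If $P_1,\dots,P_N$ are i.i.d. random elements of $\mathcal M_\gamma$, then*
$$\mathbb E\Big\|\frac1N\sum_iP_i-\mathbb EP_1\Big\|\le\frac12\sqrt{\frac{\tau(\gamma)}N}.$$

It remains to find such a post-processor without paying for the size of the class being searched. We do this in Section 4.

For the lower bound, we start from a minimizer $r$ in Eq. (2) and add to each group more random atoms than the learner can observe. Each decision serves at most a $1/\tau$ fraction of $r$, so an accurate post-processor must be sensitive to the unseen atoms. Meanwhile, Lemma 2(b) shows that the atoms add little to the optimal fair risk. The argument thus uses both sides of Eq. (2).

**Proposition 3.** *Let $\gamma>0$, $\tau=\tau(\gamma)$, $n\ge\tau$ and $x=\sqrt{\tau/n}$. If an $(\epsilon,\alpha)$-learner with $n$ samples per group exists, then for every $\beta\in(0,1)$,*
$$\alpha\ge\frac{\beta x}{16}\left(1-\frac1\tau-\frac{\epsilon+\beta\gamma+\beta x/2}{(1-\beta)\gamma}\right).\tag{3}$$

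Parts (ii) and (iii) follow by choosing $\beta$ and $\gamma$. Full proofs are in Appendix A.

### 3.1 The Exact Constant for Two Groups

Let $m=2$. Among learners with $n$ samples per group whose expected excess risk is always at most $\epsilon$, let $G_n(\epsilon)$ be the infimum of the worst-case expected gap. For a finitely supported $r$ and $S\sim r$, define
$$V_r(\epsilon)=\min\Big\{\sum_{d\in\mathcal D}\sqrt{\operatorname{Var}g(d\mid S)}\ :\ g:\Delta_k\to\Delta(\mathcal D),\ \mathbb E\operatorname{reg}(g(S),S)\le\epsilon\Big\},$$
and let $V(\epsilon)=\sup_rV_r(\epsilon)$. This is a rate–distortion function in which a sum of standard deviations replaces mutual information.

**Theorem 4** (Minimax DP Gap). *For every fixed loss and every $\epsilon>0$,*
$$\lim_{n\to\infty}\sqrt n\,G_n(\epsilon)=\frac{V(\epsilon)}{\sqrt\pi}.$$
*For the 0–1 loss with $k\ge2$ classes, $V(\epsilon)=\sqrt{k-1}\,\big(1-\frac{k\epsilon}{k-1}\big)_+$.*

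## 4 Algorithms for Finite Samples

Xian et al. (2022) extend an empirical transport to new scores by fitting a function from a class of low Natarajan dimension. For a general loss, the corresponding class has one parameter per decision, which may be far more than $\tau$. We therefore use an extension that needs no bound on the complexity of the learned maps.

We also allow weaker audits. For a family $\mathcal F$ of subsets of $\mathcal D$, let $\|p-q\|_{\mathcal F}=\max_{F\in\mathcal F}|p(F)-q(F)|$. Define $\operatorname{Gap}_{\mathcal F}$ and $\operatorname{Risk}^*_{\mathcal F}$ as in Definition 1 with this seminorm. The family of all subsets gives TV.

### 4.1 From Batches to the Population

A *batch* is an array $Z=(z_{a,i})_{a\in[m],i\in[N]}$ of scores. Fix a compact convex set $\mathcal M\subseteq\Delta(\mathcal D)$. For an assignment $P\in\mathcal M^{m\times N}$, put
$$\bar p_a=\frac1N\sum_iP_{a,i},\qquad \bar R=\frac1{mN}\sum_{a,i}\ell(P_{a,i},z_{a,i}),\qquad \bar G=\max_{a,b}\|\bar p_a-\bar p_b\|_{\mathcal F}.$$
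A *batch rule* is a Borel map $\Phi:Z\mapsto P$ that commutes with permutations within each group.

Our batch rules solve convex programs with this symmetry and return the solution of least Euclidean norm. That solution is unique, so it has the required symmetry. It is Borel because it is the pointwise limit of the solutions with a vanishing quadratic penalty.

> **Algorithm 1:** Extend a batch rule $\Phi$ to a new score.
>
> **Given:** training scores $s_{b,j}$ for $b\in[m]$, $j\in[2N-1]$. **Input:** a score $s$ and its group $a$.
>
> 1. Draw independent uniform subsets $I_b\subseteq[2N-1]$, with $|I_a|=N-1$ and $|I_b|=N$ for $b\ne a$.
> 2. Form a batch $Z$ from the selected scores, with $z_{a,N}=s$.
> 3. Return $\Phi(Z)_{a,N}$.

Let $\hat h_a(s)$ be the mean of the returned distribution over Step 1. One run of the algorithm suffices to sample a decision from $\hat h_a(s)$.

**Lemma 5** (Transfer). *Suppose that $\mathbb E\|\frac1N\sum_{i\le N}P_i-\mathbb EP_1\|_{\mathcal F}\le\omega$ for all i.i.d. random elements $P_i$ of $\mathcal M$. Put $\bar\omega=\omega+\sqrt{\ln m/(2N)}$. Then for every batch rule,*
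$$\mathbb E\operatorname{Risk}(\hat h)=\mathbb E\bar R,\qquad \mathbb E\operatorname{Gap}_{\mathcal F}(\hat h)\le\mathbb E\bar G+2\bar\omega,$$
*where $\bar R$ and $\bar G$ are evaluated at $\Phi(Z)$ for independent $z_{a,i}\sim r_a$.*

The proof reads one average in two ways. For a fixed choice of subsets, the unused scores form a holdout set. Averaged over all choices, the same scores are ordinary members of a batch.

### 4.2 The Total Variation Case

Our batch rule is the empirical barycenter program of Xian et al. (2022) with two changes: assignments are capped by $\tau(\gamma)\mu$, and parity enters as a penalty. It remains a linear program.

> **Algorithm 2:** Post-process for DP with $3N$ scores per group.
>
> 1. Let $\Phi$ minimize $\bar R+\bar G$ over $\mathcal M_\gamma^{m\times N}$, with $\bar G$ measured in TV. Build $\hat h$ from $2N-1$ scores per group.
> 2. Run Algorithm 1 independently on $N$ further scores of group $a$. Let $\hat p_a$ be the average of the returned distributions.
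> 3. Return $h_a=\hat h_aK_a$, where $K_a$ is the repair from $\hat p_a$ to $\hat p_1$.

**Theorem 6** (Finite Sample Guarantee, TV Case). *Let $u=\sqrt{(\tau(\gamma)+\ln m)/N}$. The output of Algorithm 2 satisfies*
$$\mathbb E\operatorname{Risk}(h)\le\operatorname{Risk}^*+\gamma+7u,\qquad\mathbb E\operatorname{Gap}(h)\le2u.$$

### 4.3 The Case of Restricted Audits

When $\tau$ is too large, the remaining option is to restrict the events on which parity is required. The loss then drops out of the bound.

**Theorem 7** (Finite Sample Guarantee, VC Case). *Let $\mathcal F$ have VC dimension $v\ge1$, and let $\epsilon\in(0,1)$. For every loss, there is a batch rule for which Algorithm 1, with $n=2N-1$ scores per group, satisfies*
$$\mathbb E\operatorname{Risk}(\hat h)\le\operatorname{Risk}^*_{\mathcal F}+\epsilon,\qquad\mathbb E\operatorname{Gap}_{\mathcal F}(\hat h)\le C\sqrt{\frac{v+\ln(m/\epsilon)}n}.$$

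The rate $\sqrt{v/n}$ cannot be improved in general. To see this, apply Theorem 1(ii) to the 0–1 loss on $v\ge2$ classes with $\epsilon=1/10$. Proofs for this section are in Appendix B.

## 5 Applications

We take $m=2$ throughout this section. Proofs are in Appendix C.

**Corollary 8.** *Let $\alpha\le\epsilon/200$.*

*(a) (Classes.) For the 0–1 loss with $k\ge2$ and $\epsilon<1/8$, we have $n^*=\Theta(k/\alpha^2)$.*

*(b) (Forecasts.) Let $\mathcal D\subset\Delta_k$ be a finite Euclidean $(\sqrt\epsilon/2)$-net, and let $\ell(d,i)=\frac12\|d-e_i\|_2^2$. If $\epsilon$ is below a universal constant and $k\ge\epsilon^{-2}$, then $n^*=k^{\Theta(1/\epsilon)}/\alpha^2$.*

*(c) (Tags.) Let the labels and the decisions be $\{0,1\}^T$, with the normalized Hamming loss. Fix $\epsilon\in(0,1/2)$, and let $\alpha_T\to0$ with $\ln(1/\alpha_T)=o(T)$. Then*
$$\frac1T\log_2n^*(\epsilon,\alpha_T)\to1-H(\epsilon).$$

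In (c), Theorem 7 gives parity against all linear threshold functions of the tags with $O((T+\ln(1/\epsilon))/\alpha^2)$ samples. Parity against every downstream use of the tags is therefore exponentially more expensive.

**Parity and Privacy.** The loss also defines a learning problem with no groups: given i.i.d. labels drawn from an unknown $s\in\Delta_k$, output a decision in $D_\gamma(s)$ with probability at least $1/2$. Let $n_{\rm priv}(\gamma)$ be the least number of labels with which a $1$-differentially private algorithm can do so. Privacy means that replacing one label changes the probability of any output by a factor of at most $e$.

**Corollary 9.** *For every loss, if $\alpha\le\epsilon/200$ and $\tau(8\epsilon)\ge2$, then*
$$c\exp\!\big(c\,\epsilon^2\,n_{\rm priv}(16\epsilon)\big)\ \le\ \alpha^2\,n^*(\epsilon,\alpha)\ \le\ 60\exp\!\big(n_{\rm priv}(\epsilon/2)\big).$$

Consider a sequence of decision problems indexed by a size parameter. By the corollary and Theorem 1(i), it admits fair post-processing with polynomially many samples at every fixed $(\epsilon,\alpha)$ if and only if it is privately learnable with logarithmically many labels at every fixed accuracy.

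## 6 Further Related Work

**Transduction and Cross-Validation.** Treating the test point symmetrically with the sample is the method of Haussler et al. (1994). Ndiaye (2025) uses it with optimal transport to obtain guarantees averaged over the sample. Aden-Ali et al. (2023) convert leave-one-out risk bounds into high-probability bounds using martingales. The convexity step in Lemma 5 is the one by which Blum et al. (1999) compare cross-validation with a holdout set. We apply it to output laws, which lets constraints imposed within batches pass to the population uniformly over $\mathcal F$.

**Fairness and Privacy.** Dwork et al. (2012) observed that individual fairness generalizes the definition of differential privacy. Corollary 9 is a different kind of connection. It concerns group fairness, and neither of its two problems imposes the other's constraint.

## 7 Conclusion

For attribute-aware post-processing of calibrated scores, with a gap at most of the order of the excess risk, the data needed for demographic parity is governed by a fractional covering number of the loss. A capped barycenter program, extended by random subsampling, attains the bound.

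We have not determined the sample complexity when $\alpha\gg\epsilon$, nor shown that the $\ln m$ term is necessary. Our programs have $mN|\mathcal D|$ variables, so efficient implementation for structured decisions also remains open.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC Bounds Without Uniform Convergence. In *FOCS*, 2023.

N. Alon, S. Moran, H. Schefler, and A. Yehudayoff. A Unified Characterization of Private Learnability via Graph Theory. In *COLT*, 2024.

A. Beimel, K. Nissim, and U. Stemmer. Characterizing the Sample Complexity of Pure Private Learners. *JMLR*, 20, 2019.

A. Blum, A. Kalai, and J. Langford. Beating the Hold-Out: Bounds for K-fold and Progressive Cross-Validation. In *COLT*, 1999.

T. Calders, F. Kamiran, and M. Pechenizkiy. Building Classifiers with Independency Constraints. In *ICDM Workshops*, 2009.

E. Chzhen and N. Schreuder. A Minimax Framework for Quantifying Risk-Fairness Trade-off in Regression. *Annals of Statistics*, 50(4), 2022.

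C. Denis, R. Elie, M. Hebiri, and F. Hu. Fairness Guarantee in Multi-class Classification, 2021. arXiv:2109.13642.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness Through Awareness. In *ITCS*, 2012.

Y. Feng, W. Wang, R. K. W. Wong, and X. Zhang. Fair Regression under Demographic Parity: A Unified Framework, 2026. arXiv:2601.10623.

X. Gitiaux and H. Rangwala. Learning Smooth and Fair Representations. In *AISTATS*, 2021.

L. Goldstein. Bounds on the Constant in the Mean Central Limit Theorem. *Annals of Probability*, 38(4), 2010.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-Functions on Randomly Drawn Points. *Information and Computation*, 115(2), 1994.

N. Jovanović, M. Balunović, D. I. Dimitrov, and M. Vechev. FARE: Provably Fair Representation Learning with Practical Certificates. In *ICML*, 2023.

C. McDiarmid. On the Method of Bounded Differences. In *Surveys in Combinatorics*, 1989.

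F. McSherry and K. Talwar. Mechanism Design via Differential Privacy. In *FOCS*, 2007.

E. Ndiaye. Beyond Uncertainty Sets: Leveraging Optimal Transport to Extend Conformal Predictive Distributions to Multivariate Settings, 2025. arXiv:2511.15146.

S. J. Szarek. On the Best Constants in the Khinchin Inequality. *Studia Mathematica*, 58, 1976.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Xian, L. Yin, and H. Zhao. Fair and Optimal Classification via Transports to Wasserstein-Barycenter, 2022. arXiv:2211.01528.

R. Xian, L. Yin, and H. Zhao. Fair and Optimal Classification via Post-Processing. In *ICML*, 2023. Revised version of the preceding paper.

X. Zeng, G. Cheng, and E. Dobriban. Minimax Optimal Fair Classification with Bounded Demographic Disparity. Preprint, 2024.

L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, and C. Chen. Demystifying the Optimal Fair Classifier in Multi-Class Classification, 2026. arXiv:2606.00656.

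## A Omitted Proofs from Section 3

Write $\tau=\tau(\gamma)$, and let $\kappa(s)$ be $\mu$ conditioned on $D_\gamma(s)$. By Eq. (2),
$$\kappa(s)\in\mathcal M_\gamma\quad\text{and}\quad\operatorname{reg}(\kappa(s),s)\le\gamma\qquad\text{for all }s\in\Delta_k.\tag{4}$$

### A.1 Properties of $\mathcal M_\gamma$

**Proof of Lemma 2.** (a) Let $A$ be uniform on $[m]$, $S\sim r_A$ and $D\sim h_A(S)$. Put $t_d=\mathbb E[S\mid D=d]\in\Delta_k$, choosing $t_d$ arbitrarily if $\mathbb P(D=d)=0$. For any $g:\Delta_k\to\Delta(\mathcal D)$, define
$$h^g_a(s)=\sum_dh_a(d\mid s)\,g(t_d).\tag{5}$$
This applies the same kernel to the output of every group, so $h^g$ is fair. Since $\ell$ is bilinear, $\operatorname{Risk}(h)=\mathbb E\,\ell(D,t_D)$ and
$$\operatorname{Risk}(h^g)=\mathbb E\,\ell(g(t_D),t_D)\le\operatorname{Risk}(h)+\mathbb E\operatorname{reg}(g(t_D),t_D).\tag{6}$$
Take $g=\kappa$, and use Eq. (4) and the convexity of $\mathcal M_\gamma$.

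(b) We have $\operatorname{Var}P_1(d)\le\mathbb EP_1(d)^2\le\tau\mu(d)\,\mathbb EP_1(d)$. By Cauchy–Schwarz, the expected distance is at most
$$\frac12\sum_d\sqrt{\frac{\tau\mu(d)\,\mathbb EP_1(d)}N}\le\frac12\sqrt{\frac\tau N}.\qquad\blacksquare$$

### A.2 The Lower Bound

Let $r$ be a minimizer in Eq. (2). For $g:\Delta_k\to\Delta(\mathcal D)$, let
$$\theta(g)=\int g(D_\gamma(s)\mid s)\,dr(s)$$
be the probability that $g$ serves a score drawn from $r$.

**Lemma 10.** *Let $n\ge\tau$, and let $Z_1,\dots,Z_n$ be i.i.d. from $r$. For every fixed $g$ and $w\in\mathbb R^{\mathcal D}$,*
$$\frac12\,\mathbb E\Big\|w+\frac1n\sum_ig(Z_i)\Big\|_1\ge\frac{\theta(g)-1/\tau}8\sqrt{\frac\tau n}.$$

*Proof.* Let $(Z_i')$ be an independent copy of $(Z_i)$, and put $\xi_{i,d}=g(d\mid Z_i)-g(d\mid Z_i')$. By the triangle inequality, the left side is at least
$$\frac1{4n}\sum_d\mathbb E\Big|\sum_i\xi_{i,d}\Big|.$$

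Fix $d$, and let $B_{i,d}=\mathbf 1\{d\in D_\gamma(Z_i)\}$, so that $\mathbb EB_{i,d}\le1/\tau$. The variables $\xi_{1,d},\dots,\xi_{n,d}$ are independent and symmetric. Khintchine's inequality states that $\mathbb E|\sum_i\sigma_ic_i|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\sigma_i$ (Szarek, 1976). Applying it and then Cauchy–Schwarz gives
$$\sqrt2\,\mathbb E\Big|\sum_i\xi_{i,d}\Big|\ge\mathbb E\Big(\sum_i\xi_{i,d}^2\Big)^{1/2}\ge\sum_i\mathbb E\frac{B_{i,d}|\xi_{i,d}|}{(1+\sum_{j\ne i}B_{j,d})^{1/2}}.$$
In each term, the numerator and denominator are independent. By Jensen's inequality and $1+n/\tau\le2n/\tau$,
$$\mathbb E\Big|\sum_i\xi_{i,d}\Big|\ge\frac{\sqrt{n\tau}}2\,\mathbb E\big[B_{1,d}|\xi_{1,d}|\big].$$
Finally,
$$\sum_d\mathbb E\big[B_{1,d}|\xi_{1,d}|\big]\ge\sum_d\mathbb E[B_{1,d}\xi_{1,d}]=\theta(g)-\sum_d\mathbb EB_{1,d}\cdot\mathbb Eg(d\mid Z_1')\ge\theta(g)-\frac1\tau.\qquad\blacksquare$$

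**Proof of Proposition 3.** Draw $Z_{a,i}\sim r$ independently for $a\in[m]$ and $i\in[2n]$. Run the learner on the random instance
$$r_a=(1-\beta)\,r+\frac\beta{2n}\sum_{i=1}^{2n}\delta_{Z_{a,i}}.$$
Its guarantees hold for every instance, and hence on average. Let $\hat h$ be its output, and put $\bar\theta=\frac1m\sum_a\mathbb E\,\theta(\hat h_a)$.

*Step 1: fairness is cheap on this instance.* Let $R_0=\frac1m\sum_a\int\min_d\ell(d,s)\,dr_a(s)$ and $q=\int\kappa\,dr$. Consider the following post-processor. Given a score and its group, it first draws the mixture component of $r_a$ from its conditional law.

- On the component $r$, it applies a fixed zero-regret rule.
- On the other component, it applies $\kappa$ and then the repair from $\frac1{2n}\sum_i\kappa(Z_{a,i})$ to $q$.

Its output law is the same on all groups. By Eq. (4) and Lemma 2(b),
$$\mathbb E[\operatorname{Risk}^*-R_0]\le\beta(\gamma+x/2).$$

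*Step 2: the learner serves most scores.* Regret is nonnegative, it exceeds $\gamma$ outside $D_\gamma(s)$, and $r_a\ge(1-\beta)r$. Hence
$$(1-\beta)\gamma(1-\bar\theta)\le\mathbb E[\operatorname{Risk}(\hat h)-R_0]\le\epsilon+\beta\gamma+\beta x/2.\tag{7}$$

*Step 3: unseen atoms create a gap.* Generate each training score as a fresh draw from $r$ with probability $1-\beta$, and otherwise by selecting a uniform index in $[2n]$. In group $a$, at least $n$ indices are never selected. Let $U$ consist of the first $n$ of them.

Condition on the selections, the fresh draws, the learner's coins, and all atoms other than $(Z_{a,i})_{i\in U}$. These remaining atoms are still i.i.d. from $r$. The output $\hat h$ is now fixed, and so is $p_b(\hat h)$ for $b\ne a$. Thus, for a fixed vector $w$,
$$p_a(\hat h)-p_b(\hat h)=\frac\beta2\Big(w+\frac1n\sum_{i\in U}\hat h_a(Z_{a,i})\Big).$$
Apply Lemma 10, remove the conditioning, and average over $a$. This gives
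$$\alpha\ge\mathbb E\operatorname{Gap}(\hat h)\ge\frac{\beta x}{16}\Big(\bar\theta-\frac1\tau\Big).$$
Combining with Eq. (7) proves Eq. (3). $\blacksquare$

**Proof of Theorem 1.** (i) Apply Theorem 6 with $\gamma=\epsilon-4\alpha$ and $N=\lceil4(\tau(\gamma)+\ln m)/\alpha^2\rceil$. Then $u\le\alpha/2$ and $3N\le15(\tau(\gamma)+\ln m)/\alpha^2$.

For the lower bounds, note that a learner can ignore extra samples.

(ii) Take $\gamma=8\epsilon$, $\beta=1/10$ and $n=\lfloor\tau/(1000\alpha)^2\rfloor$. Since $\tau\ge2$, we have $\epsilon<1/8$, and so $1000\alpha\le5\epsilon<5/8$. It follows that $n\ge\tau$ and
$$1000\alpha\le x\le1000\sqrt2\,\alpha\le12\epsilon.$$
The bracket in Eq. (3) is then at least $1-\frac12-\frac13=\frac16$. A learner with $n$ samples would give $\alpha\ge x/960>\alpha$, which is impossible. Hence $n^*\ge n+1$.

(iii) Take $\gamma=\epsilon+\eta$, $\beta=\eta/5$ and $n=\max(n^*,\lceil\tau\rceil)$. Since $\tau\ge4$, we have $\gamma<1$. Also $x\le1$, so the bracket in Eq. (3) equals
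$$\frac{\eta-2\beta\gamma-\beta x/2}{(1-\beta)\gamma}-\frac1\tau\ge\frac\eta2-\frac\eta4.$$
Thus $x\le320\alpha/\eta^2\le1/2$. This forces $n\ge4\tau>\lceil\tau\rceil$, so $n=n^*$, and the bound on $x$ is the claim. $\blacksquare$

### A.3 The Exact Constant

**Proof of Theorem 4.** Standard deviation is convex in $g$, and regret is linear in $g$. Hence each $V_r$ is convex, as is $V$. They are bounded by $|\mathcal D|$, so they are continuous on $(0,\infty)$.

We use the following continuity facts. Suppose that each $r_a$ moves by at most $\delta$ in TV. For any fixed $h$, the risk and the output laws move by at most $\delta$, and each variance $\operatorname{Var}h_a(d\mid S)$ moves by at most $3\delta$. Applying repair kernels then shows that $\operatorname{Risk}^*$ moves by at most $2\delta$.

*Upper bound.* Fix $\eta\in(0,\epsilon/3)$, and round scores to a finite $\eta$-net $\Sigma$ of $\Delta_k$ in $\ell_1$. Rounding changes each loss by at most $\eta$. It raises $\operatorname{Risk}^*$ by at most $\eta$, because averaging a fair post-processor over the rounding cells keeps its output laws. It therefore suffices to attain excess risk $\epsilon-2\eta$ for distributions on $\Sigma$. All $o(1)$ terms below hold in expectation, uniformly over such distributions.

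Use $\lceil\sqrt n\rceil$ scores per group to form empirical distributions $\tilde r_1,\tilde r_2$, which are within $o(1)$ of $r_1,r_2$ in TV. Take an optimal fair post-processor for $(\tilde r_1,\tilde r_2)$. Define $D$ and $t_d$ from it as in the proof of Lemma 2, and let $r$ be the law of $t_D$. Choose $g$ attaining $V_r(\epsilon-3\eta)$, and let $h$ be the post-processor in Eq. (5). Put $\sigma_d^2=\operatorname{Var}g(d\mid t_D)$, so that $\sum_d\sigma_d\le V(\epsilon-3\eta)$.

On the empirical instance, $D$ has the same law in both groups, and $h_a(S)$ is a conditional expectation of $g(t_D)$. Hence $\operatorname{Var}_{\tilde r_a}h_a(d\mid S)\le\sigma_d^2$. By Eq. (6) and continuity, on the true instance,
$$\operatorname{Risk}(h)\le\operatorname{Risk}^*+\epsilon-3\eta+o(1),\qquad\operatorname{Gap}(h)=o(1),\qquad\operatorname{Var}_{r_a}h_a(d\mid S)\le\sigma_d^2+o(1).$$

Let $\hat p_a$ be the average of $h_a$ over the remaining $n'\sim n$ scores of group $a$. Put $w=\hat p_1-\hat p_2$, with positive and negative parts $w_+,w_-$, and return
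$$h_1'=\frac{h_1+w_-}{1+\|w\|},\qquad h_2'=\frac{h_2+w_+}{1+\|w\|}.$$
The risk rises by at most $\|w\|=o(1)$, so the expected excess is at most $\epsilon-2\eta$ for large $n$. Moreover,
$$\operatorname{Gap}(h')\le\|p_1(h)-p_2(h)-w\|.$$

Given $h$, the $d$-th coordinate of this vector is an average of $n'$ i.i.d. centered variables. They are bounded by $2$ and have variance at most $2\sigma_d^2+o(1)$. The mean central limit theorem (Goldstein, 2010) states that a sum of i.i.d. centered variables $X_i$ is within $\mathbb E|X_1|^3/\mathbb EX_1^2$, in $W_1$ distance, of the centered Gaussian with the same variance. That ratio is at most $2$ here. Therefore
$$\sqrt n\,\mathbb E\operatorname{Gap}(h')\le\frac12\sqrt{\frac2\pi}\;\mathbb E\sum_d\sqrt2\,\sigma_d+o(1)\le\frac{V(\epsilon-3\eta)}{\sqrt\pi}+o(1).$$
Now let $\eta\to0$.

*Lower bound.* Fix $r$ with finite support $\Sigma$. Draw $r_1,r_2$ independently from the Dirichlet distribution on $\Sigma$ with parameter $\sqrt n\,r$. Then $\mathbb E\|r_a-r\|\to0$.

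Given the data, $r_1$ and $r_2$ are independent and Dirichlet, with parameters summing to $n+\sqrt n$. Their posterior means $\bar r_a$ tend to $r$ in probability. By the central limit theorem for Dirichlet vectors, the conditional law of $\sqrt n(r_a-\bar r_a)$ converges weakly, in probability, to $\mathcal N(0,\operatorname{diag}r-rr^\top)$. Its second moments are uniformly bounded, so its $W_1$ distance to this Gaussian tends to zero in expectation.

Let $\hat h$ be the output of any learner with expected excess risk at most $\epsilon$, and put $\sigma_{a,d}^2=\operatorname{Var}_r\hat h_a(d\mid S)$. Given the data and the learner's coins, $p_1(\hat h)(d)-p_2(\hat h)(d)$ is a linear function of $(r_1,r_2)$ with coefficients in $[-1,1]$. A Gaussian with variance $\sigma^2$ has mean absolute value at least $\sigma\sqrt{2/\pi}$, whatever its mean. Hence
$$\sqrt n\,\mathbb E\operatorname{Gap}(\hat h)\ge\frac1{\sqrt{2\pi}}\,\mathbb E\sum_d\sqrt{\sigma_{1,d}^2+\sigma_{2,d}^2}-o(1)\ge\frac1{\sqrt\pi}\,\mathbb E\sum_d\frac{\sigma_{1,d}+\sigma_{2,d}}2-o(1).$$

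Put $g=\mathbb E(\hat h_1+\hat h_2)/2$. By convexity, the last expectation is at least $\sum_d\sqrt{\operatorname{Var}_rg(d\mid S)}$. On the instance $(r,r)$, a common zero-regret rule is fair. Continuity therefore gives $\mathbb E_r\operatorname{reg}(g(S),S)\le\epsilon+o(1)$. It follows that
$$\liminf_n\sqrt n\,G_n(\epsilon)\ge V_r(\epsilon)/\sqrt\pi.$$
Take the supremum over $r$.

*The 0–1 loss.* Let $\lambda=\min\{1,k\epsilon/(k-1)\}$. Output a uniform class with probability $\lambda$, and a most likely class otherwise. The regret is at most $\lambda(1-1/k)\le\epsilon$. If $q$ is the law of the most likely class, the sum of standard deviations is
$$(1-\lambda)\sum_d\sqrt{q(d)(1-q(d))}\le(1-\lambda)\sqrt{k-1}.$$
Conversely, let $r$ be uniform on the vertices, and let $g$ have mean regret at most $\epsilon$. By Cauchy–Schwarz,
$$\frac{\sqrt{k-1}}k\sum_d\sqrt{\operatorname{Var}g(d\mid S)}\ge\sum_d\operatorname{Cov}\big(g(d\mid S),\mathbf 1\{S=e_d\}\big)\ge1-\epsilon-\frac1k.$$
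Together with $V\ge0$, this matches the upper bound. $\blacksquare$

## B Omitted Proofs from Section 4

Let $P_1,\dots,P_N$ be i.i.d. in $\mathcal M$, and let $X=\|\frac1N\sum_iP_i-\mathbb EP_1\|_{\mathcal F}$, with $\mathbb EX\le\omega$. Changing one $P_i$ changes $X$ by at most $1/N$. The bounded differences inequality (McDiarmid, 1989) gives, for $\lambda,t>0$,
$$\mathbb Ee^{\lambda X}\le e^{\lambda\omega+\lambda^2/(8N)},\qquad\mathbb P(X>\omega+t)\le e^{-2Nt^2}.\tag{8}$$
If $X_1,\dots,X_m$ each satisfy the first bound, with any dependence among them, then
$$\mathbb E\max_aX_a\le\inf_{\lambda>0}\Big(\omega+\frac\lambda{8N}+\frac{\ln m}\lambda\Big)=\bar\omega.\tag{9}$$

**Proof of Lemma 5.** If the input $s$ is a fresh draw from $r_a$, the batch in Algorithm 1 has independent entries $z_{b,i}\sim r_b$. By the symmetry of $\Phi$, the expected loss of entry $(a,N)$ equals the expected average loss over the entries of group $a$. Averaging over $a$ gives $\mathbb E\operatorname{Risk}(\hat h)=\mathbb E\bar R$.

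For the gap, consider all batches formed by choosing $N$ of the $2N-1$ training scores in every group. Let $\tilde p_a$ be the average of $\bar p_a$ over these batches. The same batches are used for every $a$, and each is distributed as $Z$. By convexity,
$$\mathbb E\max_{a,b}\|\tilde p_a-\tilde p_b\|_{\mathcal F}\le\mathbb E\bar G.\tag{10}$$

Fix $a$. For a choice $I=(I_b)_b$ in Step 1, let $g_I(s)\in\mathcal M$ be the distribution returned on input $s$. By definition,
$$p_a(\hat h)=\operatorname{avg}_I\int g_I\,dr_a.$$
Now choose $j$ uniformly from the $N$ indices outside $I_a$. Then $I_a\cup\{j\}$ is a uniform $N$-subset, and $j$ is a uniform member of it. By the symmetry of $\Phi$, the value $g_I(s_{a,j})$ is the assignment that $s_{a,j}$ receives in the resulting batch. Thus, for every training sample,
$$\tilde p_a=\operatorname{avg}_I\ \frac1N\sum_{j\notin I_a}g_I(s_{a,j}).$$
Subtracting the two identities gives
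$$X_a:=\|p_a(\hat h)-\tilde p_a\|_{\mathcal F}\le\operatorname{avg}_IX_{a,I},\qquad X_{a,I}:=\Big\|\int g_I\,dr_a-\frac1N\sum_{j\notin I_a}g_I(s_{a,j})\Big\|_{\mathcal F}.$$

For fixed $I$, condition on the scores that define $g_I$. The $N$ terms $g_I(s_{a,j})$, $j\notin I_a$, are then i.i.d. in $\mathcal M$ with mean $\int g_I\,dr_a$. So $X_{a,I}$ satisfies the first bound in Eq. (8). By convexity of the exponential, so does $X_a$. Eq. (9) now gives $\mathbb E\max_aX_a\le\bar\omega$. Combine this with Eq. (10) using the triangle inequality. $\blacksquare$

**Proof of Theorem 6.** By Lemma 2(b), we may take $\omega=\frac12\sqrt{\tau(\gamma)/N}$. Cauchy–Schwarz then gives $\bar\omega\le u$.

Take any fair post-processor, and let $h'$ be given by Lemma 2(a). The assignment $P_{a,i}=h'_a(z_{a,i})$ is feasible. It has $\mathbb E\bar R=\operatorname{Risk}(h')$, and $\mathbb E\bar G\le2u$ by Eq. (9). Hence the minimizer $\Phi(Z)$ satisfies $\mathbb E[\bar R+\bar G]\le\operatorname{Risk}^*+\gamma+2u$. By Lemma 5,
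$$\mathbb E[\operatorname{Risk}(\hat h)+\operatorname{Gap}(\hat h)]\le\operatorname{Risk}^*+\gamma+4u.\tag{11}$$

Let $\delta=\max_a\|\hat p_a-p_a(\hat h)\|$. Given the scores used in Step 1, $\hat p_a$ is an average of $N$ i.i.d. elements of $\mathcal M_\gamma$ with mean $p_a(\hat h)$. So $\mathbb E\delta\le u$ by Eq. (9).

By Eq. (1), each $p_a(h)$ is within $\delta$ of $\hat p_1$, and therefore $\operatorname{Gap}(h)\le2\delta$. Also by Eq. (1), the repair changes a decision of group $a$ with probability at most
$$\|\hat p_a-\hat p_1\|+\delta\le\operatorname{Gap}(\hat h)+3\delta.$$
Losses lie in $[0,1]$, so $\operatorname{Risk}(h)\le\operatorname{Risk}(\hat h)+\operatorname{Gap}(\hat h)+3\delta$. Eq. (11) completes the proof. $\blacksquare$

**Proof of Theorem 7.** Take $\mathcal M=\Delta(\mathcal D)$. For i.i.d. decisions $D_i$ with law $p$, the VC law of large numbers states that
$$\mathbb E\Big\|\frac1N\sum_i\delta_{D_i}-p\Big\|_{\mathcal F}\le C\sqrt{v/N}$$
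(Vershynin, 2018, Section 8.3). Given i.i.d. $P_i$, draw $D_i\sim P_i$ independently. Conditional Jensen's inequality then shows that we may take $\omega=C\sqrt{v/N}$.

Put $t=\sqrt{\ln(m/\epsilon)/(2N)}$, and let $\Phi$ minimize $\bar R$ subject to $\bar G\le2(\omega+t)$. A constant assignment is always feasible.

Let $h$ satisfy $\operatorname{Gap}_{\mathcal F}(h)=0$. By Eq. (8) and a union bound, the assignment $h_a(z_{a,i})$ is feasible with probability at least $1-\epsilon$. Since $0\le\bar R\le1$, the minimizer has $\mathbb E\bar R\le\operatorname{Risk}(h)+\epsilon$. Lemma 5 now gives the risk bound, and
$$\mathbb E\operatorname{Gap}_{\mathcal F}(\hat h)\le2(\omega+t)+2\bar\omega\le4(\omega+t).\qquad\blacksquare$$

## C Omitted Proofs from Section 5

**Proof of Corollary 8.** (a) Use $\tau(\gamma)=k$ for $\gamma<1$ in Theorem 1(i) and (ii).

(b) Let $\gamma\in\{\epsilon/2,8\epsilon\}$. We have
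$$\operatorname{reg}(d,s)=\tfrac12\|d-s\|_2^2-\tfrac12\min_{d'}\|d'-s\|_2^2,$$
and the minimum is at most $\epsilon/4\le\gamma/2$. Hence
$$\{d:\|d-s\|_2^2\le2\gamma\}\subseteq D_\gamma(s)\subseteq\{d:\|d-s\|_2^2\le5\gamma/2\}.$$

For the upper bound, let $j=\lceil2/\gamma\rceil$. The average of $j$ i.i.d. one-hot labels drawn from $s$ has expected squared distance at most $1/j\le\gamma/2$ from $s$. There are at most $k^j$ such averages, and their nearest points in $\mathcal D$ together serve every score. So $\tau(\gamma)\le k^{\lceil2/\gamma\rceil}$.

For the lower bound, let $j=\lfloor1/(10\gamma)\rfloor$. Let $s_J$ be the uniform distribution on $J$, and let $r$ be the law of $s_J$ for a uniform $j$-subset $J\subseteq[k]$. If one decision serves both $s_J$ and $s_{J'}$, then
$$2|J\setminus J'|/j^2=\|s_J-s_{J'}\|_2^2\le10\gamma,$$
so $|J\cap J'|\ge j/2$. For fixed $J'$, this event has probability at most $2^j(j/k)^{j/2}$. By Eq. (2) and $k\ge\epsilon^{-2}$,
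$$\tau(\gamma)\ge(k/4j)^{j/2}\ge k^{j/4}.$$
Apply Theorem 1(i) and (ii). For small $\epsilon$, their constants are absorbed into the exponent.

(c) Let $b(s)$ be the vector of most likely values of the $T$ tags under $s$. Then $\operatorname{reg}(d,s)$ is at most the normalized Hamming distance from $d$ to $b(s)$, with equality when $s$ is a vertex. Choosing $\mu$ uniform and $r$ uniform on the vertices in Eq. (2) gives, for $\gamma\in(0,1/2)$,
$$\tau(\gamma)=\frac{2^T}{\sum_{i\le\gamma T}\binom Ti}=2^{(1-H(\gamma)+o(1))T}.$$
Fix a small $\eta>0$. For large $T$, Theorem 1(i) and (iii) place $\frac1T\log_2n^*$ between $1-H(\epsilon+\eta)-o(1)$ and $1-H(\epsilon-\eta)+o(1)$. Let $\eta\to0$. $\blacksquare$

**Proof of Corollary 9.** Following the argument of Beimel et al. (2019), we show that for $\gamma\in(0,1]$,
$$\tau(\gamma)\le2e^{n_{\rm priv}(\gamma)},\qquad n_{\rm priv}(2\gamma)\le C\ln(2\tau(\gamma))/\gamma^2.\tag{12}$$

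For the first inequality, take a private learner with $n$ labels, and let $\mu$ be its output law on one fixed dataset. Its output law on any other dataset is at most $e^n\mu$. Hence $\mu(D_\gamma(s))\ge e^{-n}/2$ for every $s$.

For the second, draw $\lceil2\tau(\gamma)\rceil$ candidates from the maximizer in Eq. (2). One of them serves $s$ with probability at least $1-e^{-2}$. Select a candidate with probability proportional to $\exp(-n\hat\ell/2)$, where $\hat\ell$ is its empirical loss on the $n$ labels. This is the exponential mechanism of McSherry and Talwar (2007), and it is $1$-differentially private.

Suppose that $n\ge C\ln(2\tau(\gamma))/\gamma^2$. By Hoeffding's inequality, all empirical losses are within $\gamma/4$ of their means with probability at least $0.9$. The selected candidate is worse than the empirical minimum by more than $\gamma/2$ with probability at most $\lceil2\tau(\gamma)\rceil e^{-n\gamma/4}\le0.1$. So its regret is at most $2\gamma$ with probability above $1/2$. This proves Eq. (12).

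Finally, Theorem 1 with $m=2$ gives $10^{-6}\tau(8\epsilon)\le\alpha^2n^*\le30\,\tau(\epsilon/2)$. Substitute Eq. (12) with $\gamma=8\epsilon$ and $\gamma=\epsilon/2$. $\blacksquare$
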